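# On-Line Parametric Minimum Cuts in Subcubic Time When the Fixed Capacities Have Limited Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Gusfield and Tardos [8] showed that $k$ minimum cuts in a monotone parametric network with $n$ nodes and $m$ arcs can be found on line in $O(n^3+kn)$ time, for arbitrary real capacities. We give a deterministic algorithm whose total time is $O(n^{2.53}+kn)+m^{1+o(1)}\log U$, where $U$ bounds the ratio of the largest to the smallest *fixed* capacity. The parametric capacities may be arbitrary monotone real functions, and the time depends on neither their size nor their precision. The bound is $O(n^{2.53}+kn)$ whenever $U\le 2^{\sqrt n}$. We obtain the same bound, with no condition on the finite capacities, when all but $O(n)$ fixed arcs have infinite capacity. The parameter values may arrive in any order. The algorithm finds the cuts but not the flows. We apply it to the rectilinear layout problem.

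## 1 Introduction and Background

We take the basic theory of maximum flows for granted. Our problem, defined in Section 2, is to find minimum cuts for a sequence of parameter values, reporting each cut before the next value is revealed. We lower the cubic term in the bound of [8] when the fixed capacities have limited range or are mostly infinite. This section sets up the tools.

We charge unit time for a word operation and for evaluating a capacity function. We also charge unit time for adding, subtracting, comparing or halving reals, and for multiplying a real by an integer of $O(\log n)$ bits.

Consider a directed graph with real node weights $w$. A set of nodes is *closed* if no arc leaves it. An *optimal closure* is a closed set of maximum weight. The *deficit* of a node $v$ is $\max(-w(v),0)$. A *flow* in such a graph is any nonnegative function $g$ on the arcs, and $\operatorname{div}g(v)$ is the flow out of $v$ minus the flow into $v$. By the max-flow min-cut theorem, if an integer vector $a$ has $a(X)\le0$ for all closed $X$, then some integer flow has $\operatorname{div}g\ge a$.

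We use three published results. All three are deterministic.

**Maximum flow** [2]. A maximum flow in a network with $m$ arcs and integer capacities at most $W$ can be found in $m^{1+o(1)}\log^{O(1)}W$ time.

**Ratio cuts** ([1, Theorem 5.4], in the form of [12, Theorem 13]). Take an undirected graph of size $N^{O(1)}$ with edge weights $r_e$ between $N^{-O(1)}$ and $N^{O(1)}$. Its vertices carry potentials, and also polynomially bounded numbers $\gamma_v$ with sum zero. Fix $\delta>0$. There is a data structure that supports edge insertions and deletions, sum-preserving changes to two entries of $\gamma$, and potential queries. It maintains an implicit set $C$, the number $d=\gamma(C)\le0$, and a positive number $h\ge r(\partial C)$, such that
$$\frac dh\le\frac1\alpha\min_X\frac{\gamma(X)}{r(\partial X)},\qquad \alpha=N^{o(1)}.$$
Here $\partial X$ is the set of edges with exactly one end in $X$. A *shift* adds a chosen $\eta\le1/h$ to the potentials in $C$. It reports every edge $e$ whose potential difference has changed by at least $\delta/r_e$ since $e$ was inserted or last reported. Each operation takes $N^{o(1)}$ amortized time, and $j$ shifts report at most $jN^{o(1)}/\delta$ edges.

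**Matrix multiplication** [10]. For some $\mu$ with $1/2\le\mu<0.529$, an $n\times n^\mu$ matrix can be multiplied by an $n^\mu\times n$ matrix in $n^{1+2\mu+o(1)}$ time.

### 1.1 Closures at a single scale

We first adapt the decremental method of van den Brand et al. [1] to follow increasing weights to a fixed precision. The potential function is that of Li [11] and Li and Wice [12]. We include a proof because we need the particular guarantees below.

Fix $N\ge2$ and a positive integer $M=N^{O(1)}$. A *cell* of *scale* $\theta>0$ stores a directed graph without parallel arcs, initially empty. Between calls to the cell, node weights may increase, possibly to $+\infty$. A call may insert a *batch* of nodes of weight at least $-M\theta$, together with arcs whose tails lie in the batch.

**Theorem 1.1** *A cell can be implemented so that each call deletes ("expels") a possibly empty set $D$ of nodes, with the following properties.*

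*(C1) $D$ is closed in the graph that includes the batch. The call returns a flow $g$ on the arcs inside $D$ with $\operatorname{div}g(v)\le w(v)+2\theta$ for all $v\in D$.*

*(C2) After the call, each remaining node has a finite quota that is at least its weight. While no weight exceeds its quota, every closed set $X$ of the remaining graph has $w(X)\le-\theta|X|$.*

*Suppose that each call lists the nodes that are over quota, and is made only if that list or the batch is nonempty. If at most $p\le4N$ nodes and $q$ arcs are ever inserted, with $p$ known in advance, then the total time is $(p+q)N^{o(1)}$.*

**Proof** Add a root $\rho$ with an arc to every node. Closed sets are understood not to contain $\rho$. There are at most $q'=p+q$ arcs in all. Each node has an integer $a_v$, initially $-M$, and we maintain
$$-M\le a_v\le w(v)/\theta+2,\qquad a(X)\le0\ \text{ for all closed }X.\tag{1}$$
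Each node also has a potential $y_v$, measured relative to the root and initially $0$. An arc $e=(u,v)$ has length $\ell_e=y_v-y_u$.

Put $B=N^c$, $\Gamma=2B$, $L=4(p+1)B$ and $\Lambda=\ln\Gamma+\ln(1+6L)$. Choose the constant $c$ so that $B\ge4pM$ and $B\ge2q'\Lambda$. Define
$$F(\ell)=\frac1{\max(\ell,0)+1/\Gamma},\qquad \phi(\ell)=\ln\Gamma-\int_0^\ell F,\qquad E=\sum_e\phi(\ell_e)-\sum_va_vy_v .$$

Let $\delta=1/(32\alpha)$. For each arc we store an $O(\log N)$-bit number $r_e$, computed so that $|r_e/F(\ell_e)-1|\le\delta$. We write $r_v$ for the number on $(\rho,v)$. We give the arcs to the ratio cut structure as undirected edges of weight $r_e$, with $\gamma_v=\operatorname{div}r(v)-a_v$ and with $\gamma_\rho$ making the sum zero. Whenever $e$ is reported, we recompute $r_e$.

The structure has $p+1$ vertices from the start. An unused vertex has $\gamma=0$ and hangs from $\rho$ by an edge of weight 1, which we otherwise ignore. A stored offset makes its potential zero when it comes into use.

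Our shifts have $\eta\le\delta/h$. So even during a shift, $\ell_e$ is within $2\delta/r_e$ of its value when $r_e$ was computed. Since $1/F$ is 1-Lipschitz,
$$|F(\ell_e)-r_e|\le4\delta r_e.\tag{2}$$

The quota of $v$ is $\theta(a_v+\lfloor r_v/4\rfloor-1)$. We recheck it whenever it changes. The cell repeatedly applies the first applicable rule below.

- *Expel.* If some $r_v<1/L$, search from $v$, avoiding $\rho$. Follow all arcs forward, and follow arcs of length at most $B$ backward. Delete the set $D'$ of nodes found.
- *Shift.* If $d/h\le-1/(4\alpha)$, shift by a power of two $\eta\in[\delta/(2h),\delta/h]$.
- *Raise.* If some $v$ is over quota, add $\lfloor r_v/4\rfloor+1$ to $a_v$.

A call runs until no rule applies. It then inserts its batch, omitting arcs to deleted nodes, and runs until no rule applies again. The set $D$ is the union of the sets $D'$.

We prove three statements together by induction. First, (1) holds. Second, $|y_v|\le3L$. Third, $E$ increases only by at most $\ln\Gamma$ per inserted arc and $\ln(1+6L)$ per deleted arc, so that $E\le q'\Lambda$.

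By (1), there is an integer flow $f$, using root arcs, with $\operatorname{div}f(v)=a_v$ for all $v\ne\rho$. We may take it acyclic, so $f_e\le pM\le\Gamma/2$. Then $E=\sum_e(\phi(\ell_e)+f_e\ell_e)$. The term for $e$ is at least $B|\ell_e|$ if $\ell_e<0$, and at least $f_e\ell_e-\ln(1+6L)$ otherwise. Since $E\le q'\Lambda$ and $B\ge2q'\Lambda$, we get
$$E\ge-q'\Lambda,\qquad \ell_e\ge-1,\qquad f_e=0\ \text{ whenever }\ \ell_e>B.\tag{3}$$

Consider an Expel. By (2), $y_v\ge L/2$. Each step of the search lowers the potential by at most $B$, so all potentials in $D'$ exceed $B$. Thus no arc leaves $D'$, and every entering arc, including the root arcs, has length greater than $B$. By (3), $f$ splits into a flow inside $D'$ and a flow on the remaining graph. Hence (1) survives, and $E$ increases by at most $\ln(1+6L)$ per deleted arc. One maximum flow computation finds a flow inside $D'$ with divergence $a$. Multiplying these flows by $\theta$ gives (C1).

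Consider a Shift. Every $r_v$ is at least $1/L$, so $-1\le y_v\le2L$ beforehand, and $y_v$ changes by at most $\delta/r_v\le L$. By (2), the change in $E$ is at most
$$\eta(d+4\delta h)\le-\frac1{512\alpha^2}.$$

Suppose neither of these rules applies. Then $\gamma(X)>-r(\partial X)/4$ for every nonempty closed $X$. For such a set $\gamma(X)=-r(\partial X)-a(X)$, so
$$a(X)<-\tfrac34\sum_{v\in X}r_v.\tag{4}$$
Taking $X$ to be the nodes reachable from $v$ gives $r_v<\frac43pM$. By (2) we then have $F(y_v)\le\Gamma/4$, and so $y_v\ge2/(3r_v)>0$.

A Raise therefore lowers $E$ by at least $1/6$. It preserves the upper bound on $a_v$ because $v$ was over quota. It preserves $a(X)\le0$ because, by (4), the integer $a(X)+\lfloor r_v/4\rfloor$ was negative for every closed $X$ containing $v$. An insertion also preserves (1). Its new arcs have nonnegative length, so each adds at most $\ln\Gamma$ to $E$. This completes the induction.

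Summing quotas over $X$ and using (4) gives (C2). The total decrease of $E$ is at most $2q'\Lambda$, so there are $q'N^{o(1)}$ Shifts and Raises. The work of an Expel is charged to the deleted arcs. $\square$

## 2 Monotone parametric flow and the Gusfield-Tardos bound

Let $G$ be a network with source $s$, sink $t$, $n$ nodes and $m\ge n$ arcs, no two of them parallel. It is a *monotone parametric network* if each arc $(s,v)$ has a nondecreasing capacity $c_v(\lambda)$, each arc $(v,t)$ has a nonincreasing capacity $\hat c_v(\lambda)$, and the remaining arcs have positive constant capacities. We call these remaining arcs *fixed*, and may assume that they avoid $s$ and $t$. The functions take finite nonnegative real values, which the algorithm learns only when $\lambda$ is given. We write $G(\lambda)$ for the resulting network, and identify a cut with the nodes other than $s$ on its source side.

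Sharpening results of Gallo, Grigoriadis and Tarjan [6] and of Gusfield and Martel [7], Gusfield and Tardos proved the following.

**Theorem 2.1** [8] *Minimum cuts for $k$ values of $\lambda$, given in any order, can be found on line in $O(n^3+kn)$ time, or in $O((nm+kn)\log(n^2/m))$ time.*

Up to logarithmic factors, we know of no better published on-line bound that is independent of the parametric capacities. Hochbaum's pseudoflow algorithm [9] gives comparable bounds. The almost-linear algorithms [2, 3] and Wice's randomized near-linear algorithm [18] solve a single instance with integer capacities. Their running times, and that of the decremental algorithm [1], depend on the number of bits in the data. For a single instance with real capacities, Orlin [13] obtained $O(nm)$ time. Dadush, Orlin, Sidford and Végh [4] improved this for structured networks, including those with few capacitated arcs.

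### 2.1 Main Result: Real capacity functions in subcubic time

We consider two classes of networks.

**Class A.** All fixed capacities are finite, and any two are within a factor $U\ge2$ of each other. They need not be integers.

**Class B.** All but $O(n)$ fixed arcs have infinite capacity. The finite capacities are arbitrary reals.

**Theorem 2.2** *Suppose that $k$ values of $\lambda$ are given in increasing order, or in decreasing order. A minimum cut for each value can be found on line, deterministically, in total time*
$$O(n^{2.53}+kn)+m^{1+o(1)}\log U$$
*for a monotone parametric network of Class A, and in total time $O(n^{2.53}+kn)$ for one of Class B.*

The proof occupies the rest of this section. Reversing all arcs and exchanging $s$ with $t$ turns decreasing order into increasing order, so we treat only the latter.

We use the selection construction of Rhys [15] to obtain a closure problem on a graph $H$. Its *vertices* are the nodes of $G$ other than $s$ and $t$. Infinite arcs are kept. Each finite fixed arc $(u,v)$ becomes an *arc node* of weight $c(u,v)$, with arcs to its *ends* $u$ and $v$. Put $b_v=c_v(\lambda)-\hat c_v(\lambda)$. The weight of a vertex $v$ is $b_v$ minus the total capacity of the finite fixed arcs leaving $v$.

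For a cut $S$ of finite capacity, the best closed set with vertex set $S$ has weight $\sum_vc_v(\lambda)$ minus the capacity of $S$. So optimal closures give minimum cuts. All weights are nondecreasing in $\lambda$.

From now on $n$ is the number of vertices of $H$, and $N$ is its number of nodes. Put $M=32N^3$. In Class B we have $N=O(n)$, and we regard the arc nodes as vertices too.

In Class A, let $c_{\rm tot}$ be the sum of the fixed capacities and $c_{\min}$ the smallest one. (A network with no fixed arcs is in Class B.) A vertex with $b_v<-c_{\rm tot}$ is in no minimum cut, so we may replace $b_v$ by $\max(b_v,-2c_{\rm tot})$. All deficits are then at most $3c_{\rm tot}$.

The difficulty is that the weights of closed sets can approach zero through arbitrarily many orders of magnitude. We cannot run a cell on all of $H$ at every one of them. We do so only at scales near the fixed capacities. Elsewhere, a positive weight is left out of the cells for as long as it can reach a much larger deficit. Once it cannot, we show that it visits only $O(\log n)$ scales.

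### 2.2 The algorithm

**Scales.** The *scales* are numbers that divide $(0,\infty)$ into intervals $[\theta^-,\theta)$ with $2\le\theta/\theta^-\le8$. The powers of two would do. To avoid computing logarithms, we fix intervals only when they are needed, and keep them in a balanced tree. To cover a new point, we cut an interval of ratio 2 containing it out of its uncovered gap. We then extend that interval over any leftover piece of ratio less than 2. Every gap therefore keeps ratio at least 2. The interval just below a known scale is found in the same way. There is one cell for each scale that is used.

**Blocks.** We maintain a partition of the nodes of $H$ into *blocks*, and work in the graph obtained by contracting them. The weight of a block is the sum of its node weights. The algorithm may also set it to $+\infty$, a value that any later merged block inherits. We write $\operatorname{Reach}(z)$ for the set of blocks reachable from $z$, including $z$. Each block has a *ceiling* and is either *upper* or *lower*.

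In Class A, let $\theta_1$ be the smallest scale that is at least $c_{\rm tot}$. Let $\theta_0$ be the largest scale with $NM\theta_0<c_{\min}$. The $O(\log(NU))$ scales from $\theta_0$ to $\theta_1$ are the *upper scales*. The cell of an upper scale $\theta$ holds the subgraph induced by the upper blocks of ceiling $\theta$. Initially each node is an upper block, and all of them are inserted into cell $\theta_1$ as one batch.

In Class B there are no upper scales. We start with the strong components of $H$ as lower blocks of ceiling $\infty$, outside all cells.

A lower block outside all cells is *free*. Any other lower block belongs to one cell, as a *supplier* or as a *receiver*. Each arc of such a cell goes from a supplier to a receiver that it can reach. Suppliers have positive weight. Upper blocks and suppliers are called *anchors*, so the tail of every arc in every cell is an anchor. Define
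$$\operatorname{key}(z)=\begin{cases}\theta&\text{if $z$ is an upper block or a receiver in cell $\theta$,}\\ \min(\text{ceiling of }z,\ \text{deficit of }z)&\text{otherwise.}\end{cases}$$

**Expulsions.** Suppose the cell of scale $\sigma$ expels a set $D$ with flow $g$. We merge the two ends of every arc that carries more than $2N\sigma$. All blocks of $D$, merged or not, get ceiling $\sigma^-$. There are then three cases.

- If $\sigma$ is an upper scale other than $\theta_0$, these blocks are inserted at once into cell $\sigma^-$.
- If $\sigma=\theta_0$, each arc node of $D$ that is still a block by itself is merged with a block of $D$ containing one of its ends. We then merge each strong component of the blocks of $D$. The resulting blocks become free lower blocks.
- If $\sigma$ is not an upper scale, the blocks become free.

The end required in the second case exists. An arc node that is a block by itself cannot be expelled without those of its ends that share its cell, by (C1). It has positive weight, so by (C2) it cannot stay in a cell without one of them. It therefore passes through the upper cells together with the end of larger ceiling.

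**Processing a value of $\lambda$.** A free block is *active* if it has positive weight and has not been declared *finished*. A *target* for an active block $u$ is a block $v\in\operatorname{Reach}(u)$ with $\operatorname{key}(v)\ge n\,w(u)$. After updating the weights, we proceed as follows.

1. Call every cell that has a node over quota.
2. If every active block has a target, report the vertices in blocks of infinite weight, and wait for the next $\lambda$. Otherwise choose an active block $u$ with no target.
3. (*Forcing.*) If $w(u)$ exceeds the total deficit of $\operatorname{Reach}(u)$, set all weights in $\operatorname{Reach}(u)$ to $+\infty$. Declare $u$ finished and go to Step 1.
4. (*Placing.*) Otherwise, let $\theta$ be the largest scale not exceeding the largest key in $\operatorname{Reach}(u)$. Each block of $\operatorname{Reach}(u)$ with key at least $\theta$ is free or is a receiver in cell $\theta$. Insert the free ones as receivers. In the same batch insert $u$ as a supplier, with an arc to every one of these blocks. Go to Step 1.

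### 2.3 Correctness

For a scale $\theta$ (at most $\theta_1$ in Class A), let $Z_\theta$ be the set of nodes of $H$ that were reachable from some anchor when that anchor was expelled from a cell of scale at most $\theta$. These sets are used only in the proof. Below, $|\cdot|$ counts nodes of $H$.

**Lemma 2.3** *The algorithm maintains the following properties.*

*(a) Every optimal closure of $H$, for the current or any later $\lambda$, is a union of blocks and contains all blocks of infinite weight.*

*(b) The key of a block never increases. Its deficit is at most $M$ times its key.*

*(c) A block reachable from an anchor $z$ of cell $\theta$ either has key less than $\theta$, or belongs to that cell and is reachable from $z$ in the cell's graph.*

*(d) $Z_\theta$ is a closed union of blocks, all with key less than $\theta$. Every other block with key less than $\theta$ has deficit at most $2\theta$.*

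*(e) $w(Z_\theta\setminus X)\ge-2\theta|Z_\theta|$ for every closed union of blocks $X$.*

**Proof** We use induction on the steps. The properties hold initially.

For an upper scale $\theta$, every block that has left cell $\theta$ lies in $Z_\theta$. By (d), no arc goes from such a block to a block that has not left that cell. This has three consequences. Batches for upper cells have no entering arcs from older nodes. Property (c) holds for upper anchors. Lower blocks reach only lower blocks, whose keys are less than $\theta_0$. So we need to check (c) only for suppliers.

An increase in weight preserves all five properties. It can take a key below $\theta$ only by taking the deficit below $\theta$. For forcing we must also check (a). A closed union of blocks that omits $u$ gains weight when $\operatorname{Reach}(u)$ is added, now and later. So every optimal closure contains $\operatorname{Reach}(u)$.

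Placing rounds the keys of the new receivers down to $\theta$, so no key falls below a scale that it previously reached. Each new receiver had either ceiling and key equal to $\theta$, or deficit less than $8\theta$. Its deficit is therefore at most $M\theta$. Property (c) holds for $u$ by construction.

It remains to consider the expulsion of $D$ from cell $\sigma$. Let $R$ be the closed set reachable from the anchors in $D$. We observe the following.

(i) By (c) and (C1), every block of $R$ outside $D$ has key less than $\sigma$. After the step, all blocks of $R$ do.

(ii) A block of $D$ outside $R$ is a receiver with no entering flow. By (C1), its deficit is at most $2\sigma$.

(iii) Every block taking part in a merge lies in $R$. Before the step, it either has key $\sigma$ or reaches a block of key $\sigma$.

We begin with (e). Fix $\theta\ge\sigma$, and let $Z$ be $Z_\theta$ before the step. Let $X$ be a closed union of blocks, and put $A=R\setminus(Z\cup X)$. By (i) and (d), each block of $A$ outside $D$ has weight at least $-2\theta$.

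No flow of $g$ enters $A$. Indeed, the tail of an arc with flow lies in $R$. If it is outside $A$, then it lies in the closed set $Z\cup X$, and so does the head. Let $g^+(A)$ be the flow leaving $A$. Summing (C1) over $A\cap D$ now gives $w(A)\ge g^+(A)-2\theta|A|$. Adding (e) for $Z$, we obtain
$$w((Z\cup R)\setminus X)\ \ge\ g^+(A)-2\theta|Z\cup R|.\tag{5}$$
This proves (e), since merging blocks only restricts the choice of $X$. For $\theta<\sigma$, the set $Z_\theta$ does not change.

For (a), let $(u,v)$ carry more than $2N\sigma$, and let $X$ be an optimal closure. If $u\in X$ then $v\in X$. Suppose instead that $v\in X$ and $u\notin X$, and take $\theta=\sigma$. The block $v$ has key $\sigma$, so it lies outside the closed set $Z$, and hence so does $u$. Thus $(u,v)$ leaves $A$, and the right side of (5) is positive. Blocks outside $X$ have their true finite weights, which can only grow later. So $X\cup Z\cup R$ is heavier than $X$, a contradiction.

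For (b), every arc of $D$ between two of the resulting blocks carries at most $2N\sigma$. By (C1), the total deficit of these blocks is at most
$$N^2\cdot2N\sigma+2N\sigma\le M\sigma^-.$$
Further merges cannot increase this total. This proves (b), and also the weight condition needed for insertion into cell $\sigma^-$.

When $\sigma=\theta_0$, it follows that the total deficit of $R$ is at most $NM\theta_0<c_{\min}$. An arc node of $D$ that is still a block by itself therefore lies in every optimal closure, together with its ends. So merging it preserves (a). Merging strong components clearly does too.

For (d) with $\theta\ge\sigma$, the set $Z\cup R$ is closed and contains all merged blocks. The statements about keys follow from (i) and (ii). For $\theta<\sigma$, observation (iii) shows that no merged block meets $Z_\theta$. Also, the blocks of $D$ get a ceiling of at least $\theta$, so any of them with key less than $\theta$ has deficit less than $\theta$.

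Finally, (i) and (iii) give

(iv) The merges change $\operatorname{Reach}(z)$ only if it contained a block of key $\sigma$. All blocks that it gains have key less than $\sigma$.

If this happens for a supplier $z$ that remains in cell $\theta$, then $\sigma\le\theta$ by (c). So (c) is preserved. $\square$

**Lemma 2.4** *Each reported set is a minimum cut.*

**Proof** Let $S$ be the union of the blocks of infinite weight when the report is made. No node is over quota, so these blocks are free. They cannot have targets, so they are finished. Hence $S$ is closed. By Lemma 2.3(a), it suffices to prove $w(X\setminus S)\le0$ for every closed union of blocks $X$.

The part of $X$ in any cell is closed in that cell's graph. By (C2), its weight is at most minus the sum of its keys. A free block of nonpositive weight also has weight at most minus its key.

The remaining blocks of $X\setminus S$ are active, and there are at most $n$ of them. If there are any, let $u$ be the heaviest. Their total weight is at most $n\,w(u)$, which is at most the key of a target of $u$. That target lies in $X\setminus S$, so $w(X\setminus S)\le0$. $\square$

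### 2.4 Implementation and time analysis

Every lower block contains a vertex, and lower blocks change only by merging. So at most $2n$ lower blocks are ever created. Each is forced at most once.

**Lemma 2.5** *Each lower block is placed $O(\log n)$ times, at strictly decreasing scales.*

**Proof** Let $K$ be the largest key in $\operatorname{Reach}(u)$. By Lemma 2.3(b) and (iv), $K$ never increases. When $u$ is placed at scale $\theta$, it has no target and is not forced. Hence
$$\theta\le K<n\,w(u)\qquad\text{and}\qquad w(u)\le nMK<8nM\theta.$$
If $u$ is later expelled without being merged, then $K<\theta$ by (i). So its scales strictly decrease. Let $w_0$ be its weight when first placed. Since its weight never decreases, all these scales lie between $w_0/(8nM)$ and $nw_0$. $\square$

**Lemma 2.6** *Apart from $O(n)$ time for each execution of Step 2, all the required reachable sets and targets can be found in $n^{2+\mu+o(1)}$ total time.*

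**Proof** Call two vertices *neighbors* if they are joined, in either direction, by a fixed arc (Class A) or by an arc of $H$ (Class B). We maintain a Boolean matrix with one column for each lower block and with two kinds of rows. The row of a lower block $z$ lists $\operatorname{Reach}(z)$. The row of a vertex $x$ that is not yet in a lower block lists everything reachable from the lower blocks containing neighbors of $x$. Blocks that have been merged away are given key 0, and their entries are ignored.

We enter new lower blocks one at a time. Entering $z$ sets to 1 a single rectangle $P_z\times Q_z$, as follows.

If $z$ is formed from lower blocks, then $P_z$ consists of $z$ and the union of their columns. Likewise $Q_z$ consists of $z$ and the union of their rows.

Otherwise $z$ belongs to a set leaving cell $\theta_0$, or to the initial set in Class B. That set is acyclic, so we can enter its blocks in an order in which all arcs go from later blocks to earlier ones. Two lower blocks containing neighbors are joined by an arc. In Class A this is because the arc node lies in the block of one of its ends. Thus $z$ has arcs to exactly those earlier blocks that contain neighbors of its vertices, and it has no arcs from earlier blocks. So $Q_z$ consists of $z$ and the union of the rows of its vertices. The set $P_z$ consists of $z$ and those neighbors of its vertices that have not yet been entered.

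Put $T=\lceil n^\mu\rceil$. We keep up to $T$ *recent* rectangles separately. When there are $T$ of them, we add them to the stored matrix with one rectangular matrix product. These products take $O(n/T)\cdot n^{1+2\mu+o(1)}=n^{2+\mu+o(1)}$ time.

A current row or column can be read in $O(nT)$ time. Entering blocks needs $O(n)$ such reads in all. By Lemma 2.5, Steps 3 and 4 need $O(n\log n)$ more.

We turn to targets. Call a pair $(u,v)$ *good* while $\operatorname{key}(v)\ge n\,w(u)$. Keys never increase and weights never decrease, so a pair that stops being good is never good again. An active block keeps its target while the pair is good, which takes constant time to check. Hence there are $O(n^2)$ searches for new targets.

Each block $u$ has a list of the entries in its row of the stored matrix. We extend these lists after each product, at a total cost of $O(n^3/T)$. A search first goes through this list, and permanently discards entries that are not good. There are $O(n^2)$ such discards.

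The search then examines the recent rectangles with $u\in P_z$. For each recent rectangle we keep $Q_z$ in a maximum heap, ordered by keys as last recorded. While the top recorded key is at least $n\,w(u)$, we test its block $v$. If $(u,v)$ is good, the search ends. Otherwise we record the current key of $v$. Once the top recorded key is less than $n\,w(u)$, the block $u$ permanently discards the rectangle. There are $O(n^2)$ of these discards too.

Suppose a search for $u$ corrects the key of $v$ in some heap. The pair $(u,v)$ was good when the old key was recorded, and it is not good now. So this rectangle was recent at the unique moment when the pair stopped being good. There are at most $T$ such rectangles, and $u$ corrects $v$ at most once in each. All corrections therefore take $O(n^2T\log n)$ time. $\square$

**Proof of Theorem 2.2** Correctness is Lemma 2.4. Steps 3 and 4 are executed $O(n\log n)$ times, so Steps 1 and 2 are executed $k+O(n\log n)$ times. Only blocks containing vertices can change weight. So updating weights, checking quotas and current targets, and reporting cuts take $O(kn+n^2\log n)$ time in all.

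Each upper cell receives at most $N$ nodes and $O(m)$ arcs. Each node of $H$ is expelled from it at most once, which pays for merging and for building the next batch. By Theorem 1.1, the upper cells take $m^{1+o(1)}\log U$ time.

The other cells receive insertions only in Step 4, so there are $O(n\log n)$ of them. A block enters a given cell at most once as a receiver and once as a supplier, so we may take $p=4n$. Each placement inserts at most $n$ arcs. These cells therefore take $n^{2+o(1)}$ time.

The remaining work is bounded by Lemma 2.6, and $n^{2+\mu+o(1)}=O(n^{2.53})$. $\square$

**Remark** In Class A, the terms not involving $k$ are subcubic whenever $\log U\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. We do not obtain a subcubic bound for unrestricted fixed capacities. Unlike [8], we do not maintain a maximum flow. For $m$ well below $n^{1.53}$, the second bound of Theorem 2.1 can still be the better one.

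## 3 Minimum cuts for parameters given out of order

We remove the assumption on the order by running two computations in opposite directions. This idea is from [6, 7, 8]. We give a version that treats the in-order algorithm as a black box.

We use the standard nesting property [6]. If $X$ and $X'$ are minimum cuts for $\lambda\le\lambda'$, then $X\cap X'$ is minimum for $\lambda$ and $X\cup X'$ is minimum for $\lambda'$.

**Theorem 3.1** *For monotone parametric networks of Classes A and B, the bounds of Theorem 2.2 hold when the $k$ values are given on line in any order.*

**Proof** In Class B, we first replace $G$ by the network of the closure problem $H$. Its source and sink capacities are the positive and negative parts of the weights, and all its fixed arcs are infinite.

We partition the vertices into nonempty *groups*, which are assigned disjoint open intervals. Initially there is one group, whose interval is the whole line. Let $S(\lambda)$ be the union of the groups whose intervals lie to the left of $\lambda$. We maintain that $S(\lambda)$ is a minimum cut whenever $\lambda$ lies in no interval. Such a value is answered in $O(n)$ time.

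Suppose $\lambda$ lies in the interval $(\lambda',\lambda'')$ of a group. Given any minimum cut $X$ of $G(\lambda)$, the nesting property shows that
$$Y=(X\cup S(\lambda'))\cap S(\lambda'')$$
is also minimum. We report $Y$ and split the group. Its part inside $Y$ gets the interval $(\lambda',\lambda)$, and the rest gets $(\lambda,\lambda'')$. An empty part is dropped. The nesting property shows that this preserves the invariant.

To find $X$, each group owns a network $J$. A new network for a group is made by contracting the groups on its left into $s$ and those on its right into $t$. Throughout the group's interval, minimum cuts of $J$ give minimum cuts of $G$. Contraction only adds constants to the capacity functions. These constants are finite, because no infinite arc leaves $S(\lambda')$ or $S(\lambda'')$. So $J$ is in the same class as $G$, with the same $U$.

With $J$ we keep two copies of the algorithm of Theorem 2.2. The *increasing* copy has seen only values at most $\lambda'$, and the *decreasing* copy only values at least $\lambda''$. We give $\lambda$ to both and alternate their steps, logging all changes to memory. The first to finish supplies $X$.

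If $Y$ contains at most half of the vertices of $J$, we complete the work of the increasing copy and undo the work of the decreasing copy on this value. The right part of the group inherits $J$, and the left part gets a new network. Otherwise we act symmetrically.

The work undone is at most a constant times the work kept. The work kept by either copy is a run on a monotone sequence, so Theorem 2.2 bounds it. The new networks split off from $J$ have disjoint vertex sets, each at most half as large as that of $J$. Thus there are $O(\log n)$ generations of networks, and those of generation $i$ are disjoint and have at most $n/2^i$ vertices each.

The first terms of their time bounds therefore sum to $O(n^{2.53})$. In Class A, the last terms sum to $m^{1+o(1)}\log U$. Building the networks takes $O(m\log n)$ time. Each value is given to at most one network and costs $O(n)$ further time. $\square$

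## 4 An Application: Rectilinear Layout

We are given points $p_1<\dots<p_q$ on a line and must position $n$ new points. Each pair of points has a nonnegative weight, and the weighted sum of distances is to be minimized. Gusfield and Tardos [8] solve this with $O(n^3+n^2\log q)$ time for the cut computations.

**Theorem 4.1** *Suppose that the nonzero weights between pairs of new points are within a factor $2^{\sqrt n}$ of each other. The other weights may be arbitrary nonnegative reals. After preprocessing in time linear in the input size, an optimal layout can be found in $O(n^{2.53}+n^2\log q)$ time.*

**Proof** We use the networks of Picard and Ratliff [14]. The new points are the vertices, and their mutual weights are fixed capacities in both directions. For $1\le j<q$, let $c_v(j)$ be the total weight between $v$ and $p_1,\dots,p_j$. Let $\hat c_v(j)$ be the total weight between $v$ and the other given points. Prefix sums give each capacity in constant time.

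Some optimal layout lies within $[p_1,p_q]$. For $x\in(p_j,p_{j+1})$, the new points to the left of $x$ form a cut of $G(j)$.The cost of the layout is a constant plus the integral over $x$ of the capacity of this cut. Nested minimum cuts for all $j$ therefore define an optimal layout.

Run the algorithm of Theorem 3.1, starting with the interval $(0,q)$. While the interval of some group contains an integer, ask for its middle integer. There are $O(\log q)$ rounds of halving and at most $n$ groups in each round, so $k=O(n\log q)$. At the end, the groups define nested minimum cuts for all $j$. We put the group with interval $(j-1,j)$ at $p_j$. $\square$

## 5 Acknowledgement

Section 2 draws on several earlier ideas besides those credited above. Contracting arcs whose flow is large relative to the remaining error goes back to Tardos [17] and is central in Orlin [13]. Replacing paths by transitive arcs is from [13], and [4] combines it with fast matrix multiplication for a single flow problem. Buffering updates for a rectangular matrix product is due to Demetrescu and Italiano [5]; see also Sankowski [16].
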